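# Identifying Products of Experts: A Hessian Pencil Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A product of experts expresses a distribution, or a list of moments, as the entrywise product of simpler ones. We ask when the product determines its factors. For arbitrary algebraic families of experts, we give a counting condition that is necessary and sufficient for a generic product to have finitely many factorizations. If it holds with two dimensions to spare and the families are prime, we prove that the factorization is unique. One spare dimension does not suffice. The proof isolates the experts as invariant subspaces of a pencil of Hessians.

As a result, the product of experts model with conditionally i.i.d. binary observables, arbitrary finite hidden alphabets and $p$ parameters is generically identifiable from $p+2$ observables, while $p$ are necessary. For $\ell$ binary experts this gives global identifiability from $2\ell+3$ observables, where local identifiability was known from $4\ell+1$. We also show that third order moments identify a generic noisy-OR network with $n\ge7$ observables and fewer than $n(n-1)/6$ hidden causes.

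## 1 Introduction

This paper studies the identifiability of the following model. We observe a positive function $f$ on a finite set $\Omega$, such as a probability table or a list of moments, of the form

$$f(v)=e^{a(v)}\prod_{j=1}^{\ell}f_j(v),\qquad v\in\Omega. \tag{1}$$

Each *expert* $f_j$ belongs to a known, rationally parametrized family. The function $a$ lies in a known linear space $A$, which accounts for normalization and biases. The goal is to recover the experts from $f$.

Model (1) was proposed by Hinton [11]. It includes restricted Boltzmann machines (RBMs) [6], the moments of noisy-OR networks [10], and Hadamard decompositions of tensors [18].

Our main instance has independent hidden variables $U_1,\dots,U_\ell$, where $U_j$ takes $r_j\ge2$ values with probabilities $\pi_{ju}$. Given $U$, the binary observables $Y_1,\dots,Y_n$ are i.i.d. with success probability $\prod_j\alpha_{j,U_j}$. Their joint law is equivalent to the moments

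$$\mu_t=\Pr(Y_1=\dots=Y_t=1)=\prod_{j=1}^{\ell}\sum_{u}\pi_{ju}\alpha_{ju}^t,\qquad 0\le t\le n. \tag{2}$$

Since scale can be moved from one expert to another, this model has $p=1+2\sum_j(r_j-1)$ free parameters.

The standard route to *global* identifiability merges the hidden variables into one and applies a uniqueness theorem for mixtures [1, 4, 13]. The results of Oneto and Vannieuwenhoven [18] also rest on Kruskal's condition. The merged variable has $\prod_jr_j$ states, so in model (2) this route needs a number of observables exponential in $\ell$.

Much more is known about *local* identifiability, meaning that a generic product has finitely many factorizations. Montúfar and Morton [17] proved it for binary RBMs up to the parameter count, as conjectured in [6]. Further dimension bounds appear in [2]. For model (2) with binary experts, Gordon, Kant, Ma, Schulman and Staicu [8] proved local identifiability with $4\ell+1$ observables, against a lower bound of $2\ell+1$. Their theorem leaves open this factor of two, global identifiability, and larger alphabets.

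For noisy-OR networks, Halpern and Sontag [10] verified local identifiability from third order moments for small networks by computing Jacobians. The learning algorithms in [3, 10] place structural assumptions on the network.

**A Hessian pencil approach.** We prove a global identifiability theorem for model (1) that does not depend on the form of the experts. After taking logarithms, the model is a sum of manifolds. Its Hessian in any normal direction is therefore block diagonal, with one block per expert. Two normal directions give a matrix pencil that depends only on $f$ and the model. We show that a counting condition forces different blocks to have disjoint spectra, so the pencil separates the experts.

For model (2) with any alphabet sizes, we find that local identifiability holds exactly when $n\ge p$, and global identifiability holds when $n\ge p+2$. For noisy-OR networks, third order moments suffice whenever they outnumber the parameters and $n\ge7$.

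These results concern generic true parameters and arbitrary competing ones. We do not give an efficient algorithm, and we do not decide global identifiability of (2) for $n\in\{p,p+1\}$.

**Paper outline.** Section 2 sets up the geometry of model (1). Section 3 treats general experts. Sections 4 and 5 apply the result to model (2) and to noisy-OR networks. The proofs appear in the appendices.

## 2 Preliminaries

**Notation.** Products, quotients and logarithms of vectors are entrywise. Orthogonality refers to the bilinear dot product. Varieties are complex, and a property is *generic* if it holds outside a proper subvariety. Exceptional real parameters then have measure zero. We often use that the dimension of the intersection of two subspaces of fixed dimensions cannot drop in a limit.

**Expert families.** We assume that $A\subseteq\mathbb C^\Omega$ is spanned by integer vectors, and set $M=|\Omega|-\dim A$. Fix a basis $b^1,\dots,b^M$ of the lattice $A^\perp\cap\mathbb Z^\Omega$. For a nowhere zero $f$, define

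$$[f]=\Big(\prod_{v}f(v)^{b^i_v}\Big)_{i=1}^M\in G=(\mathbb C^*)^M.$$

For positive functions, $[f]=[f']$ if and only if $\log f-\log f'\in A$. Thus (1) becomes $[f]=\prod_j[f_j]$. The same basis identifies $\mathbb C^M$ with $\mathbb C^\Omega/A$, and its dual with $A^\perp$.

Let $X_j\subseteq G$ be the Zariski closure of the set of classes $[f_j]$. It is irreducible, of some dimension $d_j\ge1$. Put $\mathcal X=X_1\times\dots\times X_\ell$ and $d=\sum_jd_j$. Let $Z$ be the closure of the image of the product map $\mathcal X\to G$.

**Tangent spaces and Hessians.** Near a smooth point $x$ of a variety $X\subseteq G$, the set $\log X$ is a submanifold of $\mathbb C^M$. Denote its tangent space by $T_x$. If $\nu\perp T_x$, then $x$ is a critical point of the function $\nu\cdot\log$ on $X$. Its Hessian at $x$ is a well defined symmetric bilinear form $B_{x,\nu}$ on $T_x$, linear in $\nu$.

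**Definition 1.** An irreducible variety $X\subseteq G$ is *prime* if, for generic $x$, there is no splitting $T_x=R\oplus R'$ into nonzero subspaces such that $B_{x,\nu}(R,R')=0$ for all $\nu\perp T_x$.

The set of points with such a splitting is constructible. Hence, if $X$ is not prime, a generic point has one. A family that is itself a product of two families, with dimensions adding up, is not prime. Some restriction of this kind is needed, since otherwise experts could exchange factors.

## 3 Identifiability for general experts

For a subspace $K\subseteq\mathbb C^M$, let $\kappa_j(K)$ be the value of $\dim(K\cap T_x)$ at a generic $x\in X_j$, and set

$$\kappa(K)=\sum_{j=1}^{\ell}\kappa_j(K).$$

This counts the parameters that move the product along $K$.

**Non-degeneracy conditions.** Our uniqueness theorem assumes:

* *(I)* $\kappa(K)\le\dim K-2$ for every subspace $K$ with $\kappa(K)>0$.
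* *(II)* Each $X_j$ is prime.

For $K=\mathbb C^M$, condition *(I)* says that there are at least two more equations than parameters.

**Experts as critical points.** Let $\mathcal U\subseteq\mathcal X$ be the dense open set of smooth points $x=(x_1,\dots,x_\ell)$ at which $\sum_jT_{x_j}$ has its maximal dimension, namely $\dim Z$. Define

$$I=\Big\{(x,\nu):x\in\mathcal U,\ \nu\perp\sum_jT_{x_j}\Big\}.$$

On $I$, all the experts are critical points of the same function $\nu\cdot\log$. Being a vector bundle over $\mathcal U$, the variety $I$ is irreducible, of dimension $d+M-\dim Z$. For a single family it is the variety of critical points studied by Huh [12].

The first lemma shows that non-isolated critical points always come from a single subspace $K$. It adapts classical arguments on Gauss maps of subvarieties of abelian varieties [9].

**Lemma 1.** *Let $D\subseteq I$ be an irreducible subvariety with dense projection to $\mathcal X$. Let $\Delta$ be the closure of its projection to the $\nu$ coordinates. Then there is a subspace $K$ with*

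$$\dim K\le M-\dim\Delta\qquad\text{and}\qquad\kappa(K)\ge\dim D-\dim\Delta.$$

Taking $D=I$ settles local identifiability. The result parallels Rado's theorem on independent transversals [20] and results on sums of subvarieties of abelian varieties [7].

**Theorem 1.** *For any families of experts,*

$$\dim Z=\min_K\{d+\dim K-\kappa(K)\}.$$

*In particular, a generic product has finitely many factorizations if and only if $\kappa(K)\le\dim K$ for all $K$.*

**Separating the experts.** Applied to hypersurfaces in $I$, Lemma 1 shows that two Hessians cannot degenerate together along a hypersurface of normal directions.

**Lemma 2.** *Assume (I). For generic $x\in\mathcal X$, the sum $T=\sum_jT_{x_j}$ is direct, and the $\ell$ polynomials $\nu\mapsto\det B_{x_j,\nu}$ on $T^\perp$ are nonzero and pairwise coprime.*

At the point $z=\prod_jx_j$ of $Z$ we have $B_{z,\nu}=\bigoplus_jB_{x_j,\nu}$. For generic $\nu_0,\nu_1\in T^\perp$, consider the operator

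$$S=B_{z,\nu_0}^{-1}B_{z,\nu_1}. \tag{3}$$

It is defined without reference to a factorization. By Lemma 2, each $T_{x_j}$ is a sum of its generalized eigenspaces. Pencils are used in a similar way to decompose tensors [14].

**Theorem 2.** *Assume (I) and (II), and let $x\in\mathcal X$ be generic. If $y\in\mathcal X$ and $\prod_jy_j=\prod_jx_j$, then*

$$y_{\sigma(j)}=g_jx_j,\qquad j=1,\dots,\ell,$$

*for a permutation $\sigma$ and elements $g_j\in G$ with $g_jX_j=X_{\sigma(j)}$. If families of equal dimension coincide and $x,y$ are positive, then all $g_j=1$.*

Thus the only ambiguities are symmetries of the families themselves. Combining the two theorems turns a Jacobian rank computation into a global statement.

**Corollary 1.** *Let $X$ be prime. If the product of $\ell+2$ copies of $X$ is locally identifiable, then the conclusion of Theorem 2 holds for $\ell$ copies.*

Indeed, Theorem 1 gives $(\ell+2)\kappa_1(K)\le\dim K$, which implies *(I)*. For mixtures, links between tangency, dimension and uniqueness were developed in [5, 16].

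**Two spare dimensions are needed.** Hypersurfaces that are sums of curves in two ways were studied by Lie and Wirtinger; see [15]. A similar failure occurs for two fixed prime families.

**Proposition 1.** *Theorem 2 becomes false if $\dim K-2$ is replaced by $\dim K-1$ in condition (I).*

## 4 Identifiability with i.i.d. observables

We return to model (2). Here $\Omega=\{0,\dots,n\}$, the space $A$ consists of the affine functions of $t$, and $M=n-1$. An expert with $r=s+1$ states has the same class as

$$f_t=1+\sum_{i=1}^{s}c_ia_i^t. \tag{4}$$

Let $X^{(r)}$ be the corresponding variety.

**Verifying the conditions.** The tangent spaces of $X^{(r)}$ are in general position with respect to every subspace. We show this by letting the weights $c_i$ tend to zero, a comparison with mixtures also used in [17].

**Lemma 3.** *If $n\ge2r-1$, then $\dim X^{(r)}=2s$, and for every subspace $K$ and generic $x\in X^{(r)}$,*

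$$\dim(K\cap T_x)\le\max\{0,\ \dim K+2s-M\}.$$

In this limit the Hessians do split. Primality comes from the next term of their expansion.

**Lemma 4.** *If $n\ge2r+2$, then $X^{(r)}$ is prime.*

**The number of observables.** Call two parameter sets *equivalent* if they differ by permuting experts, relabeling hidden states, and multiplying the vectors $\alpha_j$ by positive constants whose product is one. Write $\Lambda_j=\alpha_{j,U_j}$. An equivalence class is described by $\mu_1$ and by the atoms and weights of the variables $\Lambda_j/\mathbb E\Lambda_j$. We call these the *normalized parameters*.

**Theorem 3.** *Fix any $\ell\ge1$ and $r_1,\dots,r_\ell\ge2$, and let $p=1+2\sum_j(r_j-1)$. For generic parameters of model (2):*

1. *If $n<p$, infinitely many inequivalent parameter sets give the same law of $Y_1,\dots,Y_n$.*
2. *If $n\ge p$, only finitely many do.*
3. *If $n\ge p+2$, every parameter set with the same law is equivalent to the true one. Moreover, given $N$ i.i.d. samples, any parameter set minimizing the Euclidean distance to the empirical moments estimates the normalized parameters, up to relabeling, with error $O_P(N^{-1/2})$.*

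## 5 Identifiability of noisy-OR networks

A noisy-OR network has $\ell$ independent binary causes with priors $\pi_j$, and $n$ binary observables. An active cause $j$ fails to turn on observable $i$ with probability $z_{ji}$. A leak turns it on with probability $\lambda_i$. The probability that all observables in $S\subseteq[n]=\{1,\dots,n\}$ are off is

$$\prod_{i\in S}(1-\lambda_i)\prod_{j=1}^{\ell}\Big(1-\pi_j+\pi_j\prod_{i\in S}z_{ji}\Big). \tag{5}$$

The moments of order at most three thus follow model (1), with $\Omega=\{S:|S|\le3\}$. The space $A$ consists of the affine functions $a_0+\sum_{i\in S}a_i$, and $M=\binom{n+1}{3}$.

**Lemma 5.** *If $n\ge7$ and $\ell<n(n-1)/6$, the experts in (5) satisfy (I) and (II).*

**Theorem 4.** *Let $n\ge7$ and $\ell<n(n-1)/6$. Among networks with $\ell$ causes, a generic noisy-OR network is determined by its moments of order at most three, up to a permutation of the causes.*

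For $\ell>n(n-1)/6$ there are more parameters than moments, so the bound is sharp apart from the case of equality.

## A Proof of Lemma 1

Call a subspace *rational* if it is spanned by integer vectors. We first show that for a morphism $w:F\to G$ from a smooth irreducible variety, the span of all vectors $\mathrm d\log w(\eta)$, with $\eta$ tangent to $F$, is rational.

A vector $\nu$ annihilates this span exactly when the form $\omega_\nu=\sum_i\nu_i\,\mathrm d\log w_i$ vanishes. Let $\bar F$ be a smooth projective compactification of $F$. If $\omega_\nu=0$, taking residues gives

$$\sum_i\nu_i\operatorname{ord}_E(w_i)=0\quad\text{for every prime divisor }E\subset\bar F.$$

The solution space of these equations has a basis of integer vectors. For such a vector, $\prod_iw_i^{\nu_i}$ has no zeros or poles. It is therefore constant, and $\omega_\nu=0$. So the annihilator equals this solution space, and the span is rational.

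Now let $D^\circ\subseteq D$ be a smooth dense open set on which the projection to $\nu$ is a submersion into the smooth locus of $\Delta$. Since $\nu\perp T_{x_j}$, the form $\nu\cdot\mathrm d\log x_j$ vanishes on $D^\circ$. So does its exterior derivative $\sum_i\mathrm d\nu_i\wedge\mathrm d\log x_{ji}$. Evaluate the latter on an arbitrary tangent vector and on a vector $\eta$ tangent to a fiber. This gives

$$\mathrm d\log x_j(\eta)\perp T_\nu\Delta, \tag{6}$$

where $T_\nu\Delta$ is the ordinary tangent space.

For $q\in D^\circ$, let $F$ be the connected component of the fiber through $q$. Let $K_q$ be the span of the vectors $\mathrm d\log x_j(\eta)$ over all $j$ and all $\eta$ tangent to $F$. This subspace is rational, and $\dim K_q\le M-\dim\Delta$ by (6).

There are countably many rational subspaces, and $D^\circ$ is not a countable union of proper subvarieties. Hence, for some $K$, the set $\{q:K_q=K\}$ is Zariski dense. As $D$ projects densely to $\mathcal X$, this set contains a point at which $\dim(K\cap T_{x_j})=\kappa_j(K)$ for all $j$. At that point the tangent space of the fiber injects into $\prod_j(K\cap T_{x_j})$. Its dimension, $\dim D-\dim\Delta$, is therefore at most $\kappa(K)$. ∎

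## B Proof of Theorem 1

For any $K$ and generic $x$,

$$\dim Z=\dim\sum_jT_{x_j}\le\dim K+\sum_j\big(d_j-\kappa_j(K)\big).$$

Conversely, Lemma 1 with $D=I$ gives a subspace with $\kappa(K)-\dim K\ge\dim I-M=d-\dim Z$. Finally, the product map is generically finite exactly when $\dim Z=d$. ∎

## C Proof of Lemma 2

By *(I)* and Theorem 1, $\dim Z=d$. So the sum $\sum_jT_{x_j}$ is direct on $\mathcal U$, and $\dim I=M$.

Let $D$ be as in Lemma 1, with $\dim D\ge M-1$. The resulting subspace satisfies $\kappa(K)\ge\dim K-1$. By *(I)*, $\kappa(K)=0$, and therefore

$$\dim\Delta=\dim D. \tag{7}$$

Next, differentiate the relation $\nu\perp T_{x_j}$ along a tangent vector $\eta$ of $I$. For every $\tau\in T_{x_j}$ we obtain

$$\mathrm d\nu(\eta)\cdot\tau+B_{x_j,\nu}\big(\mathrm d\log x_j(\eta),\tau\big)=0.$$

In particular,

$$\ker B_{x_j,\nu}\perp\mathrm d\nu(\eta)\quad\text{for all }\eta. \tag{8}$$

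By (7) with $D=I$, the map $\mathrm d\nu$ is onto at a generic point. By (8), the Hessians are nondegenerate there. Thus $E_j=\{(x,\nu)\in I:\det B_{x_j,\nu}=0\}$ is a proper subvariety of $I$.

Suppose that for some $i\ne j$, the set $E_i\cap E_j$ has a component $D$ of dimension $M-1$ that projects densely to $\mathcal X$. By (7), at a generic point of $D$ the map $\mathrm d\nu$ sends the tangent space of $D$ onto a hyperplane. By (8), the nonzero kernels of $B_{x_i,\nu}$ and $B_{x_j,\nu}$ both equal the line orthogonal to this hyperplane. This contradicts $T_{x_i}\cap T_{x_j}=0$.

Hence, for generic $x$, the common zero set of the two determinants has codimension at least two in $T^\perp$. They are therefore coprime. ∎

## D Proof of Theorem 2

Consider the variety of pairs $(x,y)\in\mathcal X\times\mathcal X$ with equal products. For generic $x$, only components that project densely to the first factor matter. Let $C$ be such a component.

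The products of points of $C$ are dense in $Z$, and $\dim Z=d$. Hence $C$ also projects densely to the second factor, and $\dim C=d$. Near a generic point of $C$, both $x$ and $y$ are generic, and $C$ maps biholomorphically onto open subsets of $Z$ and of both copies of $\mathcal X$. On a small connected neighborhood we may thus view $x$ and $y$ as functions of their product $z$, with

$$\log z=\sum_i\log x_i=\sum_j\log y_j,\qquad T_z=\bigoplus_iT_{x_i}=\bigoplus_jT_{y_j}.$$

Let $P_i$ and $P'_j$ be the projections given by these two splittings. As maps on $T_z$, we have $\mathrm d\log x_i=P_i$ and $\mathrm d\log y_j=P'_j$.

*The projections commute.* Fix $z$. For $\nu\perp T_z$, the form $B_{z,\nu}$ is block diagonal in both splittings. By Lemma 2, for generic $\nu_0,\nu_1\perp T_z$ the form $B_{z,\nu_0}$ is nondegenerate, and no two of the polynomials $\lambda\mapsto\det B_{x_i,\nu_1-\lambda\nu_0}$ share a root. So the operator $S$ in (3) preserves each $T_{x_i}$, and its restrictions have disjoint spectra. Each $P_i$ is then a polynomial in $S$. The same holds for each $P'_j$, so all these projections commute.

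It follows that $T_{x_i}=\bigoplus_jR_{ij}$, where $R_{ij}=T_{x_i}\cap T_{y_j}$ is the image of $P_iP'_j$. The dimension of $R_{ij}$ is constant in $z$, being the rank of a continuous family of projections.

*The splittings coincide.* Fix $i$, and let only $x_i$ vary. Then $\log y_j$ is a function on an open subset of $X_i$ whose differential is the projection of $T_{x_i}$ onto $R_{ij}$. By the constant rank theorem, its image is locally a manifold $W_j$ with tangent space $R_{ij}$. The map $x_i\mapsto(\log y_1,\dots,\log y_\ell)$ is a local biholomorphism onto $\prod_jW_j$, and

$$\log x_i=\sum_j\log y_j+\text{const}.$$

This parametrizes $\log X_i$ as a sum of functions of separate variables, so mixed second derivatives vanish. Hence $B_{x_i,\nu}(R_{ij},R_{ij'})=0$ for $j\ne j'$ and for *all* $\nu\perp T_{x_i}$.

By *(II)*, only one $R_{ij}$ is nonzero, so $T_{x_i}$ lies in a single $T_{y_j}$. Exchanging the roles of $x$ and $y$, we get $T_{x_i}=T_{y_{\sigma(i)}}$ for a permutation $\sigma$.

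*Conclusion.* Now $P_i=P'_{\sigma(i)}$, so $g_i=y_{\sigma(i)}/x_i$ is constant on our neighborhood. Since $C$ is irreducible, $g_i$ is constant on $C$. Both projections of $C$ are dense, so $g_iX_i=X_{\sigma(i)}$.

If families of equal dimension coincide, $g_i$ lies in the stabilizer of $X_i$, a closed subgroup of $G$. Its Lie algebra $K$ lies in every $T_{x_i}$, so $\kappa(K)\ge\dim K$, and *(I)* gives $K=0$. The stabilizer is thus finite, and its only positive element is $1$. ∎

## E Proof of Proposition 1

Let $|\Omega|=6$, let $A$ be the constants, and let $L\subset\mathbb C^6$ be a generic subspace of dimension three. Take the families $L$ and $L^\perp$, so that $M=5$ and $d_1=d_2=2$. Every product $z$ satisfies $\sum_vz_v=0$.

Let $z$ be generic subject to this equation. A nowhere zero $x\in L$ is a first factor of $z$ exactly when $z/x\perp L$. Equivalently, $x$ is a critical point of $\sum_vz_v\log x_v$ on the complement of six general lines in the plane $\mathbb P(L)$. For generic exponents, the number of critical points is the absolute Euler characteristic of the complement [19], which is $3-(12-15)=6$. So $z$ has six factorizations.

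A diagonal matrix preserving $L$ or $L^\perp$ is scalar. The conclusion of Theorem 2 would therefore allow at most two factorizations.

It remains to check the weakened hypotheses. We have $T_{x_1}\oplus T_{x_2}=z^\perp$. A fixed $K\ne0$ is not contained in $z^\perp$ for generic $z$, so $\kappa(K)\le\dim K-1$.

For primality, note that $T_x=(L/x)/A$ and $B_{x,\nu}(\tau,\tau')=-\sum_v\nu_v\tau_v\tau'_v$. Products of pairs of vectors in $L$ span $\mathbb C^6$, so $\nu\mapsto B_{x,\nu}$ is injective. The Hessians thus form a three dimensional space of forms on a plane, and cannot all be diagonal in one basis. The same applies to $L^\perp$. ∎

## F Proof of Lemma 3

Set $a_0=1$. By (4), $T_x$ is spanned modulo $A$ by the sequences $a_i^t/f_t$ and $ta_i^t/f_t$, for $1\le i\le s$. Together with $A$, these span

$$f^{-1}\cdot\operatorname{span}\{a_i^t,\ ta_i^t:0\le i\le s\}. \tag{9}$$

For distinct nonzero $a_i$ and $n\ge2s+1$, this space has dimension $2s+2$, by the confluent Vandermonde determinant. So $\dim X^{(r)}=2s$.

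As $c\to0$, the space $T_x$ tends to the $2s$ dimensional space $T^0$ spanned modulo $A$ by $a_i^t$ and $ta_i^t$. It suffices to bound $\dim(K\cap T^0)$.

Identify $\nu\in K^\perp$ with the polynomial $\sum_t\nu_ta^t$. It is orthogonal to $T^0$ exactly when it has a double root at each $a_i$. In any linear space of polynomials, imposing a double root at a generic point either lowers the dimension by two or lowers it to zero. This holds because two independent polynomials have a nonzero Wronskian. Choosing the $a_i$ one at a time gives $\dim(K+T^0)=\min\{M,\dim K+2s\}$, and the bound follows. ∎

## G Proof of Lemma 4

Write $a_i=e^{\beta_i}$, with $\beta_0=0$. For a polynomial $h(w)$ of degree at most two, define

$$\xi(u)=\sum_{t=0}^n\xi_te^{tu}=h(e^u)\,Q(u),\qquad Q(u)=\prod_{i=0}^s(e^u-e^{\beta_i})^2.$$

This is possible because $2s+4\le n$. The vector $\nu_t=\xi_tf_t$ is orthogonal to (9). In the parameters $(c,\beta)$, its Hessian is

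$$B(h)=\sum_t\xi_t\Big(\nabla^2f_t-\frac{\nabla f_t\nabla f_t^\top}{f_t}\Big).$$

Suppose $X^{(r)}$ is not prime. For generic parameters, take the projection onto $R$ along $R'$ and subtract a multiple of the identity. This gives a nonzero traceless matrix $\varphi$ such that

$$B(h)\varphi\ \text{ is symmetric for all }h. \tag{10}$$

The existence of a nonzero solution of this linear system is a closed condition. It therefore holds at all parameters for which $f$ is nowhere zero.

Take $\beta_i=i$ and $c_i=\varepsilon^2$, and rescale the $\beta$ directions by $1/\varepsilon$. Since $\xi$ has double zeros at $0,1,\dots,s$, the Hessian becomes

$$-B(h)=\begin{pmatrix}H&0\\0&E\end{pmatrix}+\varepsilon\begin{pmatrix}0&J\\J&0\end{pmatrix}+O(\varepsilon^2),$$

where, for $1\le i,j\le s$,

$$H_{ij}=\xi(i+j),\qquad J_{ij}=\xi'(i+j),\qquad E=-\operatorname{diag}\big(h(e^i)Q''(i)\big).$$

The system (10) has coefficients rational in $\varepsilon$, so it has a nonzero traceless solution over $\mathbb C(\varepsilon)$. After multiplying by a power of $\varepsilon$, we have $\varphi=\varphi_0+\varepsilon\varphi_1+\cdots$ with $\varphi_0\ne0$ traceless. We obtain a contradiction by showing that $\varphi_0$ is scalar.

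*Order zero.* Let $F$ be the $s\times s$ matrix that reverses coordinates, and let $L$ be the upper shift matrix. As $\xi(i+j)=0$ for $i+j\le s$,

$$H=F\sum_{m\ge0}\xi(s+1+m)L^m. \tag{11}$$

Let $B_0(h)=H\oplus E$. By (10), $\varphi_0^\top B_0(h)=B_0(h)\varphi_0$ for all $h$. Hence $\varphi_0$ commutes with

$$B_0(1)^{-1}B_0(w)=e^{s+1}\Big(\mathrm{Id}+(e-1)\frac{Q(s+2)}{Q(s+1)}L+\cdots\Big)\ \oplus\ \operatorname{diag}(e,\dots,e^s).$$

The first block is similar to a single Jordan block, and the eigenvalues $e,\dots,e^{s+1}$ are distinct. So $\varphi_0=\Phi\oplus\operatorname{diag}(\lambda_1,\dots,\lambda_s)$, where $\Phi$ is a polynomial in $L$. In particular, $\Phi$ has a single eigenvalue. Also, $\Phi^\top H=H\Phi$.

*Order one.* Let $V$ and $W$ be the upper right and lower left blocks of $\varphi_1$. Comparing the off-diagonal blocks in (10) gives

$$HV+J\operatorname{diag}(\lambda)=W^\top E+\Phi^\top J.$$

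Let $V_i$ and $J_i$ denote the $i$-th columns. If $h(e^i)=0$ and $h(e^{s+1})\ne0$, then $E_{ii}=0$ and $H$ is invertible, so

$$V_i=(\Phi-\lambda_i\mathrm{Id})H^{-1}J_i. \tag{12}$$

The $k$-th entry of $FJ_i$ is $\xi'(s+1+i-k)$, which vanishes for $k>i$. By (11), $H^{-1}J_i$ also vanishes beyond its $i$-th entry, and that entry is $\xi'(s+1)/\xi(s+1)$.

Apply this to $h=w(w-e^i)$ and to $h=w-e^i$. The two values of $\xi'/\xi$ differ by one, while $V_i$ does not depend on $h$. Subtracting the two instances of (12) gives $\Phi\delta_i=\lambda_i\delta_i$, for a vector $\delta_i$ whose $i$-th entry is one and whose later entries are zero.

The vectors $\delta_1,\dots,\delta_s$ form a basis. As $\Phi$ has a single eigenvalue, all $\lambda_i$ equal that eigenvalue and $\Phi$ is scalar. Hence $\varphi_0$ is scalar. ∎

## H Proof of Theorem 3

Part 1 holds because the $n$ moments are polynomial functions of $p>n$ free normalized parameters.

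Assume $n\ge p$, so that $n\ge2r_j-1$ for all $j$. We have $d=p-1$ and $M=n-1$. Any competing parameter set has $\mu_1>0$. Its experts are therefore positive, and their classes lie in $X^{(r_j)}$ by continuity.

For a single expert $f_t=\mathbb E\Lambda^t$, the normalized moments $f_tf_0^{t-1}/f_1^t$ are Laurent monomials in $[f]$. By Prony's method, the moments of orders $0,\dots,2r-1$ determine a measure with at most $r$ atoms. Near a measure with exactly $r$ atoms, the atoms and weights are smooth functions of these moments. It thus suffices to recover the classes $[f_j]$.

If $\kappa(K)>0$, Lemma 3 gives

$$\kappa(K)\le\sum_{j:\kappa_j(K)>0}\big(d_j-(M-\dim K)\big)\le d-M+\dim K=\dim K-(n-p).$$

Part 2 now follows from Theorem 1.

Let $n\ge p+2$. Then *(I)* holds. Uniqueness is immediate for $\ell=1$. For $\ell\ge2$ we have $n\ge2r_j+3$, so *(II)* holds by Lemma 4. Families of equal dimension coincide, and Theorem 2 gives uniqueness.

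For the rate, let $x$ and $\hat x$ be the true and fitted tuples of classes, with products $z$ and $\hat z$. The fitted moments are within $O_P(N^{-1/2})$ of the true ones, so $\hat z=z+O_P(N^{-1/2})$.

The product map is generically finite, so it is a finite unramified covering over a smooth dense open subset of $Z$. For generic parameters this subset contains $z$. Hence $\hat x$ is within $O_P(N^{-1/2})$ of one of the finitely many factorizations of $z$.

The tuple $\hat x$ is positive, and positive tuples form a closed subset of $G^\ell$. With probability tending to one, that factorization is therefore positive, and so is a permutation of $x$. ∎

## I Proof of Lemma 5

Up to a constant, an expert is $1+y$, where $y(S)=z_0z^S$ and $z^S=\prod_{i\in S}z_i$. Put $\rho=y/(1+y)$. In the parameters $\log z_i$, tangent vectors are the functions $\rho a$ modulo $A$, with $a\in A$, and

$$B_{x,\nu}(\rho a,\rho a')=\nu\cdot\big(\rho(1-\rho)aa'\big).$$

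The differences $\partial_Sg=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g(S')$, for $|S|\in\{2,3\}$, are coordinates on $\mathbb C^\Omega/A$. With $w_i=z_i-1$,

$$\partial_S(ay)=z_0w^S\tilde a(S),\qquad\tilde a(S)=a_0+\sum_{i\in S}a_iz_i/w_i. \tag{13}$$

We use two observations.

* (a) A nonzero function $S\mapsto\sum_{i\in S}b_i$ on the triples of an $m$-element set is nonzero on at least $\binom{m-2}{2}$ triples. This is clear if $b$ is constant. If $b_i\ne b_j$, complete each pair of other elements by $i$ or by $j$.
* (b) Let $w_i=\varepsilon^{2^i}$. As $\varepsilon\to0$, the image of a fixed subspace under $\operatorname{diag}(w^S)^{\pm1}$ tends to a coordinate subspace, since the exponents are distinct.

*Condition (I).* Let $\mathcal L$ be the space of affine functions on pairs and triples. Adding a new element to each pair identifies $\mathcal L$ with the $(n+1)$ dimensional space of functions in (a), for $m=n+1$. By (13), as $z_0\to0$ the tangent space tends to $\operatorname{diag}(w^S)\mathcal L$. In particular, each family has dimension $n+1$.

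Suppose $k=\kappa_1(K)\ge1$. By (b), some coordinate subspace of dimension $\dim K$ contains a $k$ dimensional subspace $V\subseteq\mathcal L$. It suffices to show that the support of $V$ has at least $\ell k+2$ triples. The assumptions on $n$ and $\ell$ give

$$\binom{n-1}{2}\ge2\ell+2,\qquad M\ge\ell(n+1)+2. \tag{14}$$

Indeed, $3\ell\le\binom n2-1$. This yields the second inequality, and the first for $n\ge8$. For $n=7$, use $\ell\le6$.

The case $k=1$ follows from (a) and (14). For $k\ge2$, the indicator vectors of triples outside the support lie in a space of dimension $m=n+1-k$. This space projects injectively to some $m$ coordinates. So there are at most $m+\binom m2+\binom m3$ such triples, and the support has size at least

$$M-m-\binom{m+1}{3}.$$

This is concave in $k$ on $[2,n+1]$, with endpoint values $\binom{n-1}{2}$ and $M$. By (14), it is at least $\ell k+2$ throughout.

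*Condition (II).* Let $\mathcal Q$ be the space of functions $q$ on $\Omega$, of degree at most two in the indicator vector of $S$, such that $\rho(1-\rho)q\in A+\rho A$. We claim that $\dim\mathcal Q\le2$ for generic $z$.

Writing $\rho(1-\rho)q=\rho a+(1-\rho)b$ with $a,b\in A$, we get

$$q=a+b+ay+b/y.$$

Third differences of $q$ vanish. Applying (13) to $y$ and to $1/y$ gives $\tilde b(S)=z_0^2z^S\tilde a(S)$ on all triples, where $\tilde b$ is formed with $1/z_i$ in place of $z_i$.

Affine functions on the triples of $[n]$ form an $n$ dimensional space $\mathcal L'$. By (a), its nonzero elements have support at least $\binom{n-2}{2}>n$. By (b), $\mathcal L'\cap\operatorname{diag}(z^S)\mathcal L'=0$ for generic $z$. So $\tilde a$ and $\tilde b$ vanish on all triples, and both are multiples of $|S|-3$. This proves the claim.

A splitting as in Definition 1 would give $A=R\oplus R'$ with all products $aa'$, for $a\in R$ and $a'\in R'$, in $\mathcal Q$. We may assume $\dim R'\ge4$. Fix a nonzero $a\in R$. By the claim, there are independent $a_1,a_2\in R'$ with $aa_1=aa_2=0$ on $\Omega$.

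These products have degree at most two, so they vanish on all subsets of $[n]$. But $a$ is nonzero on at least half of the subsets, while $a_1$ and $a_2$ vanish together on at most a quarter. This is a contradiction. ∎

## J Proof of Theorem 4

A network with the same moments has positive experts. By Lemma 5 and Theorem 2, their classes equal the true ones after a permutation. For a matched pair of experts, there is thus a positive vector $t$ with

$$(1-\pi)t^S+\pi(tz)^S=(1-\pi')+\pi'(z')^S,\qquad|S|\le3.$$

Restrict this identity to the subsets of one triple. The left side is a $2\times2\times2$ tensor, written as a sum of two rank one terms whose factors are independent in each mode. Such a decomposition is unique up to order [13].

So on this triple, either $t=1$, $z'=z$ and $\pi'=\pi$, or $z'=1/z$. The latter is impossible, since $z_i<1$ and $z'_i\le1$. Hence all priors and failure probabilities agree, and the first order moments then determine the leaks. ∎
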